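# The Cost of Progress in Probabilistic LTL Model Checking of Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The progress measure of Zhang and Van Breugel turns a finite search of a probabilistic system into a lower bound on the probability of a property. Cormie-Bowins and Van Breugel studied how to compute the progress of a given search. We ask how large the search has to be. The *cost* of a tolerance $\delta$ is the least number of transitions in a search whose progress is within $\delta$ of the supremum over all searches.

We determine the growth of the cost for every probabilistic pushdown automaton and every formula of linear temporal logic. As $\delta$ tends to zero, the cost is bounded, or $\Theta(\log^k(1/\delta))$, or $\delta^{-\alpha}$ up to polylogarithmic factors, or $2^{\Theta(\delta^{-2^k})}$. The case and the integer $k$ can be computed, and $\alpha$ can be approximated to any precision. In particular, no rate between polynomial and exponential occurs. Finite expected running time guarantees polynomial cost, but is not necessary for it.

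## 1 Introduction

An explicit-state model checker cannot exhaust the state space of a randomized program with unbounded recursion. What it can report is its progress, in the sense of Zhang and Van Breugel [17]. Cormie-Bowins and Van Breugel [5] showed how to compute this number for the negation-free fragment of linear temporal logic (LTL), provided that no violation has been found. Suppose that the number is 0.99 and we need 0.999. How many more transitions must be stored, even if they are chosen in the best possible way?

Consider two procedures, in which `flip(p)` returns true with probability $p$.

```
walk()  { while (flip(p)) { walk(); } }
split() { if (flip(p)) { split(); split(); } }
```

The number of coin flips has the same distribution in both. For $p=\frac12$, both terminate with probability one. Yet progress $1-\delta$ towards an invariant takes about $1/\delta$ transitions for `walk` and $2^{\Theta(1/\delta)}$ for `split`. The answer therefore cannot be read off from the running time. It depends on how many *distinct* stacks are needed to accommodate almost all executions.

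We model recursive programs as probabilistic pushdown automata and allow all of LTL. Our contributions are the following.

1. We classify the growth of the cost, for a fixed automaton and formula, into the four cases listed in the abstract, and we give formulae for the exponents (Theorem 24). The lower bounds hold for all searches, however they are found.
2. We show that all the integer parameters occur and that the exponents $\alpha$ are dense in $(0,\infty)$. We also exhibit a program of nearly linear cost on which breadth-first search needs exponentially many transitions.

Logarithms have base two, and $\epsilon$ is the empty word. The letter $c$ denotes a sufficiently large constant, which may change between occurrences. It may depend on the system and the formula, but not on the tolerance or the search. We write $f(\delta)=\tilde\Theta(\delta^{-\alpha})$ if $f(\delta)\delta^{\alpha}$ lies between $\log^{-c}(1/\delta)$ and $\log^{c}(1/\delta)$ for small $\delta$.

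## 2 The Cost of Progress

We first recall the setting of [5, 17]. A *probabilistic transition system* (PTS) $\mathcal S$ has countably many states and transitions, and an initial state $s_0$. Every transition has a source, a target and a positive probability. The probabilities of the transitions leaving a state sum to one. States are labelled with subsets of a finite set $AP$.

An *execution path* is an infinite sequence of consecutive transitions starting in $s_0$, and $\mu_{\mathcal S}$ is the usual measure on such paths. For a finite prefix $e$, the set of execution paths that begin with $e$ is $B^e_{\mathcal S}$. The *trace* of a path or prefix is the sequence of labels of all its states.

A *search* is a finite set $T$ of transitions. A PTS $\mathcal S'$ *extends* $T$ if it has the same initial state, it contains the transitions of $T$ with the same sources, targets and probabilities, and all these states keep their labels.

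**Definition 1.** Let $\mathcal B^\phi_{\mathcal S'}(T)$ be the union of those sets $B^e_{\mathcal S'}$, with $e\in T^*$, all of whose elements satisfy $\phi$. The *progress* of $T$ is
$$\mathrm{prog}_{\mathcal S}(T,\phi)=\inf\{\,\mu_{\mathcal S'}(\mathcal B^\phi_{\mathcal S'}(T))\mid \mathcal S'\text{ extends }T\,\}.$$

Our object of study is the following.

**Definition 2.** Let $p^*=\sup_T\mathrm{prog}_{\mathcal S}(T,\phi)$. For $\delta>0$,
$$\mathrm{cost}_{\mathcal S}(\delta,\phi)=\min\{\,|T|\mid \mathrm{prog}_{\mathcal S}(T,\phi)\ge p^*-\delta\,\}.$$

We start by eliminating the infimum from Definition 1. As in [12], a finite trace is *good* if all its infinite continuations satisfy $\phi$.

**Definition 3.** A prefix $e\in T^*$ of an execution path is *settled* by $T$ if

- (a) its trace is good, or
- (b) all transitions reachable from its last state belong to $T$, and all paths in $B^e_{\mathcal S}$ satisfy $\phi$.

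**Proposition 4.** *$\mathrm{prog}_{\mathcal S}(T,\phi)$ is the probability in $\mathcal S$ that an execution path has a prefix settled by $T$.*

**Proof.** This probability is the sum of the probabilities of the minimal settled prefixes, so it is the same in every extension $\mathcal S'$. If $e$ is settled then $B^e_{\mathcal S'}\subseteq\mathcal B^\phi_{\mathcal S'}(T)$. In case (b), this is because $T$ leaves no probability for further transitions from the states reachable after $e$. Hence, the progress is at least the stated probability.

For the converse, we adapt the minimal extension of [5]. Let $\mathcal S'$ consist of $s_0$, the transitions of $T$ with their endpoints, and one fresh state for every label in $2^{AP}$. At each state, fresh or not, the probability not used by $T$ is spread evenly over the fresh states.

Let $e'\in B^e_{\mathcal S'}$, where $e\in T^*$ and all of $B^e_{\mathcal S'}$ satisfies $\phi$. If $e'\notin T^\omega$, then its longest prefix in $T^*$ extends $e$ and can be continued with any trace. That prefix is settled by (a).

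Almost every $e'\in T^\omega$ enters a bottom strongly connected component of the finite PTS $\mathcal S'$, other than the one formed by the fresh states. A prefix of $e'$ that extends $e$ and ends in this component is settled by (b). ∎

We say that a path *terminates* when it reaches a state whose only transition is a self loop. By Proposition 4, if almost all paths terminate then $p^*$ is the probability of $\phi$.

For arbitrary PTSs, the cost can grow at any rate.

**Example 5.** Let $1=r_0>r_1>\cdots$ tend to zero. Let $s_n$ move to $s_{n+1}$ with probability $r_{n+1}/r_n$, and otherwise to a common terminal state. Let $a$ hold everywhere. Then $n\le\mathrm{cost}_{\mathcal S}(r_n,\Box a)\le 2n$.

## 3 Recursive Programs and Call Processes

**Definition 6.** A *probabilistic pushdown automaton* (pPDA) has a finite set $Q$ of control states, a finite stack alphabet $\Gamma$, and rules $(q,X)\xrightarrow{\pi}(r,v)$ with $v\in\Gamma^*$ and $|v|\le2$. The probabilities $\pi$ are positive rationals that sum to one for each pair $(q,X)$. Each such pair has a label in $2^{AP}$.

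A configuration $(q,wX)$ has *head* $(q,X)$ and *context* $w$. It carries the label of its head, and the rule above takes it to $(r,wv)$ with probability $\pi$. The PTS of the automaton consists of the configurations reachable from a given $(q_0,X_0)$.

We assume that none of these configurations has an empty stack. This is achieved by adding a bottom symbol with a self loop.

**Example 7.** The procedures of the introduction need only one control state, which we omit. Their rules are
$$W\xrightarrow{p}WW,\qquad W\xrightarrow{1-p}\epsilon$$
and
$$X\xrightarrow{p}YX,\qquad X\xrightarrow{1-p}\epsilon,\qquad Y\xrightarrow{1}ZX,\qquad Z\xrightarrow{1}\epsilon .$$
In all examples, $0<p<1$, the procedure is called once on top of the bottom symbol, and the property is $\Box a$ with $a$ holding everywhere.

Next, we recast the cost as a covering problem for a branching process.

**Definition 8.** A *call process* is a finite directed multigraph, whose vertices are called *types*, with the following data.

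- Each edge $x$ has a label $\ell(x)\in\Gamma\cup\{\epsilon\}$.
- Each type has a probability distribution on sets of its outgoing edges. Such a set contains at most one edge labelled $\epsilon$ and at most one edge labelled with a letter.

The *weight* $m(x)$ is the probability that $x$ belongs to the chosen set, and we assume that it is positive. The label and the weight of a path are the concatenation of the labels and the product of the weights of its edges. The weight of a set of paths is the sum of their weights.

Fix a type $i$ as the *root*. The empty path at $i$ is *present*. Every present path independently draws a set of edges from the distribution of its last type, and its extensions by those edges are present. We require that, for every root, almost surely only finitely many paths are present. Let $R$ be the set of labels of the present paths, and define
$$N_i(\delta)=\min\{\,|K|\mid K\subseteq\Gamma^*,\ \Pr(R\not\subseteq K)\le\delta\,\}.$$

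A path $\gamma$ is present with probability $m(\gamma)$. We say that $K$ *fails* if $R\not\subseteq K$. Note that $N_i$ is nonincreasing and that $N_i(\delta)\ge1$ for $\delta<1$. If $\gamma$ leads from $i$ to $j$, then replacing $K$ with $\{\,v\mid\ell(\gamma)v\in K\,\}$ shows that
$$N_i(m(\gamma)\,\delta)\ge N_j(\delta).\tag{1}$$

**Proposition 9.** *Let $\mathcal S$ be the PTS of a pPDA and let $\phi$ be an LTL formula. It is decidable whether $p^*>0$. If so, one can construct a call process with algebraic probabilities and a root $i$ such that*
$$N_i(\delta/p^*)-1\;\le\;\mathrm{cost}_{\mathcal S}(\delta,\phi)\;\le\;c\,N_i(\delta/p^*).$$

**Proof.** Call a head $(q,X)$ *closed* if the configuration $(q,X)$ reaches only finitely many configurations, none with an empty stack. This is decidable, since the reachable configurations of a pushdown automaton form an effectively regular set.

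Call a prefix $e$ *final* if its trace is good, or if its last state has a closed head and all of $B^e_{\mathcal S}$ satisfies $\phi$. Let $F$ be the event that the execution path has a final prefix. For finite $K\subseteq\Gamma^*$, let $f(K)$ be the probability that $F$ occurs and all states of the shortest final prefix have their contexts in $K$.

First, we compare $f$ with the progress. Given a search $T$, let $K$ consist of the contexts of $s_0$ and of the targets of $T$. Then $|K|\le|T|+1$. A prefix settled by (a) is final. After a prefix settled by (b), the path stays in $T$. Almost surely it enters a finite bottom strongly connected component and visits a state of least stack height in it. That state has a closed head, so the prefix leading to it is final. Hence, $\mathrm{prog}_{\mathcal S}(T,\phi)\le f(K)$.

Conversely, given $K$, let $T$ contain the transitions leaving states with context in $K$. For those among these states that have a closed head, add all transitions reachable from them. Then $|T|\le c|K|$, and every final prefix with contexts in $K$ is settled. Hence, $\mathrm{prog}_{\mathcal S}(T,\phi)\ge f(K)$. It also follows that $p^*=\mu_{\mathcal S}(F)$.

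Second, we turn $F$ into the event of emptying the stack. Take a Büchi automaton for $\neg\phi$. Let $J(e)$ be the set of states it reaches on the trace of $e$ without its last letter, and let $(q,X)$ be the last head of $e$.

- The trace of $e$ is good if and only if no word starting with the label of $(q,X)$ is accepted from $J(e)$.
- If $(q,X)$ is closed, then all of $B^e_{\mathcal S}$ satisfies $\phi$ if and only if no trace of the finite system starting in $(q,X)$ is accepted from $J(e)$.

So finality is a decidable property of $J(e)$ and the head. We store $J(e)$ in the control state. At the first final prefix, we switch to a new control state $\top$ that pops the whole stack. Popping visits no new contexts, and $F$ is now the event of reaching $(\top,\epsilon)$.

Third, we apply the transformation of Brázdil, Kiefer, Kučera and Hutařová Vařeková [4, Section 3], while recording contexts. Let $[qXq']$ be the probability that the new automaton reaches $(q',\epsilon)$ from $(q,X)$. These numbers are effectively definable in the first-order theory of the reals [6, 7], so they are algebraic and can be compared with zero. The types are the triples $\langle qXq'\rangle$ with $[qXq']>0$. Such a type draws the following sets, each consisting of edges of its own.

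- For a rule $(q,X)\xrightarrow{\pi}(q',\epsilon)$, it draws the empty set with probability $\pi/[qXq']$.
- For a rule $(q,X)\xrightarrow{\pi}(r,Y)$, it draws an edge labelled $\epsilon$ to $\langle rYq'\rangle$ with probability $\pi[rYq']/[qXq']$.
- For a rule $(q,X)\xrightarrow{\pi}(r,ZY)$ and a control state $r'$, it draws an edge labelled $Z$ to $\langle rYr'\rangle$ together with an edge labelled $\epsilon$ to $\langle r'Zq'\rangle$, with probability $\pi[rYr'][r'Zq']/[qXq']$.

Sets of probability zero are omitted. The finite trees of present paths with root $\langle qXq'\rangle$ are the derivation trees of the runs from $(q,X)$ to $(q',\epsilon)$. The labels in such a tree are exactly the contexts in the run. By telescoping, the probability of the tree is that of the run divided by $[qXq']$. In particular, the finite trees have total probability one.

For the root $i$ formed by the initial head and $\top$, we obtain $\Pr(R\subseteq K)=f(K)/p^*$. Both inequalities follow. ∎

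## 4 Critical Components

From now on we fix a call process. By a *component* we mean a strongly connected component, possibly a single type without edges. For a component $C$, let $M_C(j,j')$ be the total weight of the edges from $j$ to $j'$, where $j,j'\in C$.

**Definition 10.** A component $C$ is *critical* if $M_C$ has spectral radius one, and *subcritical* if its spectral radius is smaller. It is *wide* if two paths inside $C$ start at the same type and neither label is a prefix of the other. Otherwise, it is *narrow*.

By strong connectivity, in a wide component such a pair of paths starts at every type. The next result is a form of Kolmogorov's classical estimate for branching processes.

**Proposition 11.** *Every component is critical or subcritical. A critical component $C$ contains an edge labelled with a letter. From a root in a critical component $C$, the probability that some path of $n$ edges inside $C$ is present is at most $c/n$.*

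**Proof.** We may assume that $C$ contains an edge. Let $u_n(j)$ be the probability in question for the root $j$. It is positive and decreases to zero. By inclusion and exclusion,
$$u_{n+1}(j)=(M_Cu_n)(j)-\sum_{\{x,x'\}}\Pr(j\text{ draws }\{x,x'\})\,u_n(\mathrm{target}(x))\,u_n(\mathrm{target}(x')),$$
where the sum is over pairs of edges inside $C$. Let $v$ be a positive left eigenvector for the spectral radius $\rho$, and put $z_n=v\cdot u_n$. Then $z_{n+1}\ge\rho z_n-cz_n^2$. Since $z_n$ decreases to zero, $\rho\le1$.

Let $\rho=1$. Some pair inside $C$ is drawn with positive probability, for otherwise $z_n$ would be constant. One edge of that pair is labelled with a letter. A path $\gamma$ from $j$ to $j'$ in $C$ gives $u_n(j)\ge u_{n+|\gamma|}(j)\ge m(\gamma)u_n(j')$. So all entries of $u_n$ are at least $z_n/c$, and $z_{n+1}\le z_n-z_n^2/c$. Therefore, $1/z_{n+1}\ge1/z_n+1/c$, which gives the bound. ∎

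By the Perron–Frobenius theorem, the paths of $n$ edges inside a critical component have weight at most $c$. In a subcritical component they have weight at most $c\lambda^n$, for some fixed $\lambda<1$.

**Example 12.** For $p=\frac12$, both procedures give a critical component. For `walk`, the labels inside the component are the words in $W^*$, so it is narrow. For `split`, they are the words in $\{Y,Z\}^*$, so it is wide.

The weight in a critical component cannot concentrate on a few labels. Below, cycles need not be simple and may be empty.

**Proposition 13.** *Let $j$ belong to a critical component $C$. The cycles at $j$ with fewer than $L$ edges have weight $\Theta(L)$. Moreover, there exists $\eta>0$ such that, for large $L$, those with a label in $K$ carry at most half of this weight whenever*

- *$|K|\le\eta L$, or*
- *$C$ is wide and $|K|\le2^{\eta L}$.*

**Proof.** Let $h$ be a positive vector with $M_Ch=h$. Giving an edge $x$ the probability $m(x)h(\mathrm{target}(x))/h(\mathrm{source}(x))$ defines an irreducible Markov chain on $C$. The probability of a cycle equals its weight. Start the chain in $j$. The weight in the first claim is the expected number of visits to $j$ before time $L$, which is $\Theta(L)$.

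The chain emits the labels of the edges it takes. From every type, the expected time until the next letter is at most $c$. Hence, the cycles with label $w$ have weight at most $c$ times the probability that the emitted word begins with $w$. In particular, each label carries weight at most $c$. This settles the first case.

Now let $C$ be wide. There exist $r\ge1$ and $\kappa>0$ such that, from every type, the next $r$ letters equal any prescribed word with probability at most $1-\kappa$. By the strong Markov property, the label $w$ carries weight at most $c(1-\kappa)^{\lfloor|w|/r\rfloor}$.

For $\zeta>0$, all labels shorter than $\zeta L$ together carry weight at most $c(\zeta L+1)$. Choose $\zeta$ so small that this is at most a quarter of the total for large $L$. The remaining labels in $K$ carry at most $c|K|(1-\kappa)^{\zeta L/r}$, which tends to zero if $\eta$ is small enough. ∎

A path may meet several critical components, and each has its own scale. For an integer $L\ge2$, put
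$$L_0=\log L,\qquad L_k=L^{2^{k-1}}\quad(k\ge1).$$
Then $L_1\cdots L_k=L_{k+1}/L$ for $k\ge0$. These are the scales found by Foster and Ney [9] for the survival of decomposable critical branching processes.

Given the root, the *depth* $d(y)$ of a reachable type $y$ is the largest number of critical components met by a path from the root to $y$, endpoints included. The next proposition is our tool for upper bounds.

**Proposition 14.** *For every $L\ge2$, there is a set of paths from the root, called* short, *with the following properties.*

- *(a) With probability at least $1-c/L$, all present paths are short.*
- *(b) The short paths ending in $y$ have at most $cL_{d(y)}$ edges each, and their total weight is at most $cL_{d(y)+1}/L$.*

**Proof.** Call a path *admissible* if, for every $k$, it has fewer than $L_k$ edges inside the $k$th critical component that it meets. There are finitely many sequences of edges between components. Summing over the parts inside the components, we find that the admissible paths meeting exactly $k$ critical components have weight at most $cL_1\cdots L_k=cL_{k+1}/L$.

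Suppose that a present path first violates admissibility in its $k$th critical component. The possible prefixes up to its entry into that component have total weight at most $cL_k/L$. Given that such a prefix is present, it has a present extension by $L_k$ edges inside the component with probability at most $c/L_k$, by Proposition 11. So all present paths are admissible with probability at least $1-c/L$.

Call a path *short* if it is admissible and has at most $b\log L$ edges inside each subcritical component. The admissible paths that are not short have weight at most $cL^c\lambda^{b\log L}$, with $c$ independent of $b$. For a large constant $b$, this is at most $c/L$. Both claims follow. ∎

For lower bounds, we use the second moment method, in the manner familiar from percolation on trees [13].

**Proposition 15.** *Suppose that a path from the root to $y$ meets the critical components $C_1,\dots,C_d$, in this order, where $d\ge1$. There exists $\eta>0$ such that the following holds for large $L$. Let $|K|\le\eta L_d$, or let $C_d$ be wide and $|K|\le2^{\eta L_d}$. Mark every path with probability $1/L_{d+1}$, independently of everything else. Then, with probability at least $1/(cL)$, some marked present path ends in $y$ and has its label outside $K$.*

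**Proof.** Write the given path as $\beta_0\beta_1\cdots\beta_d$, where $\beta_{k-1}$ ends in a type $j_k\in C_k$. Let $\Pi$ consist of the paths
$$\beta_0\,\gamma_1\,\beta_1\cdots\gamma_d\,\beta_d,$$
where $\gamma_k$ is a cycle at $j_k$ with fewer than $L_k$ edges. Distinct choices give distinct paths. By Proposition 13, $m(\Pi)=\Theta(L_{d+1}/L)$.

Once $\gamma_1,\dots,\gamma_{d-1}$ are fixed, at most $|K|$ labels of $\gamma_d$ result in a label in $K$. By Proposition 13 again, the set $\Pi'$ of paths in $\Pi$ with labels outside $K$ has weight at least $m(\Pi)/2$. Let $U$ count the marked present paths in $\Pi'$. Then
$$\mathbb E[U]=m(\Pi')/L_{d+1}=\Theta(1/L).$$

Let $\gamma\ne\gamma'$ have longest common prefix $\beta$. Beyond the draw made by $\beta$, the two paths depend on different draws. So both are present with probability at most $c\,m(\gamma)m(\gamma')/m(\beta)$.

Fix $\gamma\in\Pi$. For a prefix $\beta$ of $\gamma$, let $g(\beta)$ be the sum of $m(\gamma')/m(\beta)$ over all $\gamma'\in\Pi$ that extend $\beta$. The *index* of $\beta$ is the least $k$ such that $C_k$ is reachable from its last type, or $d+1$ if there is none. All paths in $\Pi$ agree outside $C_1,\dots,C_d$.

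- For $k\le d$, at most $L_k+c$ prefixes of $\gamma$ have index $k$. A continuation of such a prefix is determined by its parts inside $C_k,\dots,C_d$. Hence, $g(\beta)\le cL_k\cdots L_d=cL_{d+1}/L_k$.
- At most $c$ prefixes have index $d+1$, and they satisfy $g(\beta)\le1$.

So $\sum_\beta g(\beta)\le cL_{d+1}$, and
$$\mathbb E[U^2]\le\mathbb E[U]+L_{d+1}^{-2}\,m(\Pi')\,cL_{d+1}\le c\,\mathbb E[U].$$
We conclude that $\Pr(U>0)\ge\mathbb E[U]^2/\mathbb E[U^2]\ge1/(cL)$. ∎

## 5 Polynomial Cost

Call a type *mild* if no wide critical component is reachable from it. In this section we determine $N_i$ for mild types, by induction over the components. We begin with the simplest situation.

**Proposition 16.** *If all components reachable from $i$ are subcritical and narrow, then $N_i(\delta)=\Theta(\log^k(1/\delta))$ for a computable integer $k\ge0$.*

**Proof.** The labels of the paths from $i$ form a regular language. Let $G(n)$ be the number of its words of length at most $n$. Paths inside a narrow component $C$ have at most $|C|$ labels of each length, so $G$ is polynomially bounded. For a regular language this implies $G(n)=\Theta(n^k)$, where $k$ is the largest number of strongly connected components with a cycle that are met by a path in its trimmed deterministic automaton (see [15]).

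Proposition 14 gives $N_i(\delta)\le G(c\log(1/\delta))$. Conversely, after cycles with empty label are removed, a path with a label of length at most $n$ has at most $c(n+1)$ edges. That label is therefore in $R$ with probability at least $2^{-c(n+1)}$. If this exceeds $\delta$, the label must be in $K$. Hence, $N_i(\delta)\ge G(\log(1/\delta)/c)$ for small $\delta$. ∎

Next, we associate a number with each subcritical component. It is defined by means of the pressure of products of nonnegative matrices. Estimates like those in Proposition 18 are known in that setting [8, 14]; we prove the ones that we need.

**Definition 17.** Let $C$ be subcritical. For $w\in\Gamma^*$, let $A_w(j,j')$ be the weight of the paths from $j$ to $j'$ inside $C$ that have label $w$ and do not end with an edge labelled $\epsilon$. Let $\|w\|$ be the sum of the entries of $A_w$. For $\sigma>0$, put $\Phi_n(\sigma)=\sum_{|w|=n}\|w\|^\sigma$. Define
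$$\theta_C=\inf\Big\{\,\sigma>0\;\Big|\;\sum_n\Phi_n(\sigma)<\infty\,\Big\}.$$

Note that $A_{vw}=A_vA_w$, so that $\|vw\|\le\|v\|\,\|w\|$. Also, $\Phi_n(1)\le c\lambda^n$. The weight of all paths inside $C$ with label $w$ is at most $c\|w\|$.

**Proposition 18.** *Let $C$ be subcritical and $\theta=\theta_C$.*

- *(a) We have $\theta<1$, and $\theta>0$ if and only if $C$ is wide.*
- *(b) If $\sigma>0$ and $\sigma\ge\theta$, then $\Phi_n(\sigma)$ is bounded in $n$.*
- *(c) If $\theta>0$ and $0<\tau<1$, then at least $\tau^{-\theta}/|\Gamma|$ words satisfy $\|w\|\ge\tau$.*
- *(d) If the weights are algebraic, then $\theta$ can be approximated to any precision.*

**Proof.** If no edge inside $C$ is labelled with a letter, then $\theta=0$ and all claims are immediate. Otherwise, let $j$ be the target of such an edge and put $\Psi_n(\sigma)=\sum_{|w|=n}A_w(j,j)^\sigma$. Then $\Psi_n\le\Phi_n$, the sequence $\Phi_n$ is submultiplicative, and $\Psi_n$ is supermultiplicative. Both are continuous in $\sigma$. Therefore, for $n\ge1$,
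$$\Phi_n(\sigma)<1\ \Rightarrow\ \sigma>\theta,\qquad\qquad \Psi_n(\sigma)>1\ \Rightarrow\ \sigma<\theta.\tag{2}$$

For every type in $C$, fix a path from $j$ to it, and a path from it to $j$ whose last edge is labelled with a letter. Attaching these paths at both ends shows that, for all $j',j''\in C$, there are words $v',v''$ with $v''\ne\epsilon$ and $A_w(j',j'')\le c\,A_{v'wv''}(j,j)$ for all $w$. Hence, for fixed $\sigma$,
$$\Phi_n(\sigma)\le c\,\sup_{n'>n}\Psi_{n'}(\sigma).\tag{3}$$

(a) By Hölder's inequality, $\Phi_n(\sigma)\le|\Gamma|^{n(1-\sigma)}(c\lambda^n)^\sigma$ for $\sigma<1$. This is summable if $\sigma$ is close to one. If $C$ is narrow, then $\Phi_n(\sigma)\le|C|(c\lambda^n)^\sigma$, so $\theta=0$. If $C$ is wide, there are words $u$ and $v$, neither a prefix of the other, with $A_u(j,j)>0$ and $A_v(j,j)>0$. Since $uv\ne vu$, we have $\Psi_{|uv|}(\sigma)>1$ for small $\sigma$. So $\theta>0$ by (2).

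(b) This follows from (2) and (3).

(c) Let $D$ be the finite set of words with $\|w\|\ge\tau$. It contains $\epsilon$. Let $E$ be the set of words outside $D$ whose proper prefixes all belong to $D$. Every word lies in $E^*D$, so
$$\sum_w\|w\|^\sigma\le\sum_{k\ge0}(|E|\tau^\sigma)^k\sum_{w\in D}\|w\|^\sigma.$$
If $|E|\tau^\theta<1$, this would be finite for some $\sigma<\theta$. Hence, $\tau^{-\theta}\le|E|\le|\Gamma|\,|D|$.

(d) If $\sigma>\theta$, then some $\Phi_n(\sigma)$ is below one. If $\Phi_n(\sigma)$ is bounded, then $\Phi_n(\sigma')\le(c\lambda^n)^{\sigma'-\sigma}\Phi_n(\sigma)$ is summable for all $\sigma'>\sigma$. So $\sigma<\theta$ implies that $\Phi_n(\sigma)$ is unbounded and, by (3), that some $\Psi_n(\sigma)$ exceeds one. The matrices $A_w$ have computable algebraic entries. By (2), we can thus enumerate the positive rationals on either side of $\theta$. ∎

**Proposition 19.** *Let $i$ belong to a subcritical component $C$. Assume that $N_j(\delta)=\tilde\Theta(\delta^{-\alpha(j)})$ for the target $j$ of every edge leaving $C$. Let $\alpha$ be the maximum of $\theta_C/(1-\theta_C)$ and these $\alpha(j)$. If $\alpha>0$, then $N_i(\delta)=\tilde\Theta(\delta^{-\alpha})$.*

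**Proof.** We first prove the upper bound. Put $\sigma=\alpha/(1+\alpha)$, so that $\sigma\ge\theta_C$ and $\alpha(1-\sigma)=\sigma$. Choose $n=\Theta(\log(1/\delta))$ such that, with probability at least $1-\delta$, no present path inside $C$ has more than $n$ edges. Give each word $w$ with $|w|\le n$ and $\|w\|>0$ the tolerance
$$\delta_w=\delta\,\|w\|^{\sigma-1}/n\;\ge\;\delta/(cn).$$
If $\delta_w<1$, we put $w$ in $K$. In that case, for every edge $x$ leaving $C$, we also add $w\,\ell(x)K'$, where $K'$ attains $N_{\mathrm{target}(x)}(\delta_w)$.

Consider a present path inside $C$ with label $w$. The probability that it, or an extension of it that leaves $C$ at once, makes $K$ fail is at most $c\delta_w$. This holds trivially if $\delta_w\ge1$. By Proposition 18(b), $\sum_{|w|\le n}\|w\|^\sigma\le cn$. Therefore,
$$\Pr(R\not\subseteq K)\le\delta+c\sum_w\|w\|\,\delta_w\le c\delta$$
and
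$$|K|\le cn^c\sum_w\delta_w^{-\alpha}=cn^{c}\,(n/\delta)^{\alpha}\sum_{|w|\le n}\|w\|^\sigma\le cn^c\,\delta^{-\alpha}.$$

We turn to the lower bound. If $\alpha=\alpha(j)$ for some $j$, it follows from (1). So let $\alpha=\theta/(1-\theta)$ with $\theta=\theta_C>0$.

Let $V$ be the number of present paths inside $C$. We claim that $V$ has an exponential tail. Let $\mathbf g$ be the vector of generating functions of the types drawn inside $C$, and let $h$ be a positive vector with $M_Ch=\rho h$, where $\rho<1$. Then $\mathbf g(\mathbf 1+th)=\mathbf 1+t\rho h+O(t^2)$. So $\xi\,\mathbf g(\mathbf 1+th)\le\mathbf 1+th$ for some $t>0$ and $\xi>1$. Induction on the number of generations gives $\mathbb E[\xi^V]\le1+th(i)$, which proves the claim.

Let $\tau$ be small. For each word provided by Proposition 18(c), some row of $A_w$ has sum at least $\tau/|C|$. Choose the row that occurs most often, and prepend a fixed path from $i$ to the corresponding type. We obtain at least $\tau^{-\theta}/c$ words, each of which labels paths from $i$ inside $C$ of weight at least $\tau/c$.

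Suppose that $|K|$ is at most half the number of these words. Let $U\le V$ count the present paths inside $C$ with labels outside $K$. For every $r>0$,
$$\tau^{1-\theta}/c\le\mathbb E[U]\le r\Pr(U>0)+\mathbb E[V\,\mathbf 1_{V>r}].$$
Taking for $r$ a large multiple of $\log(1/\tau)$ gives $\Pr(U>0)\ge\tau^{1-\theta}/(c\log(1/\tau))$. Now choose $\tau$ with $\tau^{1-\theta}=\delta\log^2(1/\delta)$. For small $\delta$, the set $K$ fails with probability greater than $\delta$. Hence, $N_i(\delta)\ge\tau^{-\theta}/c=\delta^{-\alpha}/(c\log^{2\alpha}(1/\delta))$. ∎

It remains to treat a root $i$ in a narrow critical component $C$. Let $u$ be a nonempty label of a cycle at $i$. Since $C$ is narrow, the label of every path from $i$ inside $C$ is a prefix of $u^\omega$. A path may continue to follow $u^\omega$ after it has left $C$, and then different components share their labels. To avoid counting these labels twice, we cut each path where its label first departs from $u^\omega$.

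**Definition 20.** The call process $H_i$ has types $(j,r)$ and $\bar\jmath$, where $j$ is an original type and $0\le r<|u|$. The types $\bar\jmath$ have no outgoing edges. The type $(j,r)$ draws edges as $j$ does, with the same labels. An original edge from $j$ to $j'$ leads

- to $(j',r)$ if its label is $\epsilon$,
- to $(j',(r+1)\bmod|u|)$ if its label is letter number $r+1$ of $u$, and
- to $\overline{j'}$ otherwise.

The root is $(i,0)$, and we keep only the reachable types.

If $\bar\jmath$ is reachable, then $j\notin C$. The reachable types $(j,r)$ with $j\in C$ form a component of $H_i$, because a path from $i$ inside $C$ extends to a cycle, and $|u|$ repetitions of that cycle return to $(i,0)$. A positive right eigenvector of $M_C$ lifts to this component, so it is critical. Hence, all types of $H_i$ have depth at least one.

**Proposition 21.** *For a type $y$ of $H_i$, let $d(y)$ be its depth in $H_i$. Let $\hat N_y=N_j$ if $y=\bar\jmath$, and $\hat N_y=1$ otherwise. Put*
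$$\Lambda(L)=\max_y\;L_{d(y)}\,\hat N_y(1/L_{d(y)+1}).$$
*Then $N_i(c/L)\le c\,\Lambda(L)$ and $N_i(1/(cL))\ge\Lambda(L)/c$ for large $L$.*

**Proof.** The original process is obtained by running $H_i$ and attaching, to every present path that ends in a type $\bar\jmath$, an independent copy of the original process with root $j$.

For the first inequality, apply Proposition 14 to $H_i$. Apart from its last letter, every label in $H_i$ follows $u^\omega$. So the short paths ending in $y$ have at most $cL_{d(y)}$ labels. Put each such label $w$ in $K$. If $y=\bar\jmath$, also add $wK'$, where $K'$ attains $N_j(1/L_{d(y)+1})$. Then $|K|\le c\,\Lambda(L)$, and $K$ fails with probability at most
$$\frac cL+\sum_y\frac{cL_{d(y)+1}}{L}\cdot\frac1{L_{d(y)+1}}\le\frac cL .$$

For the second inequality, let $K$ fail with probability at most $1/(cL)$, where $c$ is so large that this is below the bound of Proposition 15 for every type of $H_i$. Fix $y$ and let $d=d(y)$. If $y$ is of the form $(j,r)$, that proposition directly gives $|K|>\eta L_d$.

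Let $y=\bar\jmath$. The label $w$ of a path to $y$ departs from $u^\omega$ exactly at its last letter. So no such label is a proper prefix of another, and the sets $K\cap w\Gamma^*$ are disjoint. Let $K_0$ consist of those $w$ for which $|K\cap w\Gamma^*|\ge N_j(1/L_{d+1})$.

If a present path ends in $y$ and has its label outside $K_0$, then the attached copy makes $K$ fail with probability greater than $1/L_{d+1}$. Given the run of $H_i$, these events are independent, so they dominate the marks of Proposition 15. Applying that proposition to $K_0$, we get $|K_0|>\eta L_d$. Hence, $|K|\ge\eta L_dN_j(1/L_{d+1})$. ∎

We can now define the exponent $\alpha(i)$ of a mild type $i$ in a component $C$, by recursion over the components. If $C$ is subcritical, then
$$\alpha(i)=\max\Big(\Big\{\frac{\theta_C}{1-\theta_C}\Big\}\cup\{\,\alpha(j)\mid\text{an edge leaving }C\text{ has target }j\,\}\Big).\tag{4}$$
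If $C$ is critical, then
$$\alpha(i)=\max_{y\text{ in }H_i}\;2^{d(y)-1}\big(1+2\hat\alpha(y)\big),\tag{5}$$
where $\hat\alpha(\bar\jmath)=\alpha(j)$, and $\hat\alpha(y)=0$ for the other types.

**Theorem 22.** *If $i$ is mild, then $N_i(\delta)=\tilde\Theta(\delta^{-\alpha(i)})$. Moreover, $\alpha(i)=0$ if and only if all components reachable from $i$ are subcritical and narrow.*

**Proof.** We use induction over the components. The second claim follows from Proposition 18(a) and the fact that (5) is at least one. If $\alpha(i)=0$, the first claim follows from Proposition 16. If $\alpha(i)>0$ and $C$ is subcritical, it follows from Proposition 19. If $C$ is critical, the induction hypothesis shows that $\Lambda(L)$ equals $L^{\alpha(i)}$ up to powers of $\log L$, and Proposition 21 applies. ∎

## 6 A Classification of the Cost

The types that are not mild all have exponential cost.

**Theorem 23.** *Let the root $i$ not be mild, and let $d$ be the largest depth of a reachable type in a wide critical component. Then $N_i(\delta)=2^{\Theta(\delta^{-2^{d-1}})}$.*

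**Proof.** Apply Proposition 15 to a type of depth $d$ in a wide critical component. It shows that every $K$ with $|K|\le2^{\eta L_d}$ fails with probability at least $1/(cL)$. This is the lower bound.

A path to a type that is not mild can be extended into a wide critical component, so such a type has depth at most $d$. By Proposition 14, the short paths ending in such types have at most $cL_d$ edges and total weight at most $cL_{d+1}/L$.

Let $K$ contain every word $w$ of length at most $cL_d+1$. For each such $w$ and each mild type $j$, add $wK_j$, where $K_j$ attains $N_j(1/L_{d+1})$. By Theorem 22, $|K_j|$ is polynomial in $L$, so $|K|\le2^{cL_d}$. Splitting each path at its first mild type, if it has one, we see that $K$ fails with probability at most $c/L+(cL_{d+1}/L)/L_{d+1}\le c/L$. ∎

We are now in a position to prove the main result.

**Theorem 24.** *Let $\mathcal S$ be the PTS of a pPDA and let $\phi$ be an LTL formula. As $\delta\to0$, exactly one of the following holds.*

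1. *$\mathrm{cost}_{\mathcal S}(\delta,\phi)$ is bounded.*
2. *$\mathrm{cost}_{\mathcal S}(\delta,\phi)=\Theta(\log^k(1/\delta))$ for an integer $k\ge1$.*
3. *$\mathrm{cost}_{\mathcal S}(\delta,\phi)=\tilde\Theta(\delta^{-\alpha})$ for a real number $\alpha>0$.*
4. *$\mathrm{cost}_{\mathcal S}(\delta,\phi)=2^{\Theta(\delta^{-2^k})}$ for an integer $k\ge0$.*

*Given the pPDA and $\phi$, one can decide which case holds, compute $k$, and approximate $\alpha$ to any precision.*

**Proof.** If $p^*=0$, the cost is zero. Otherwise, apply Proposition 9. None of the four rates is affected by multiplying the tolerance or the size by a constant. So the classification follows from Proposition 16 and Theorems 22 and 23.

By Proposition 11, a component $C$ is critical if and only if $\det(I-M_C)=0$. This is decidable for algebraic weights. A component without an edge labelled with a letter is narrow. For any other component, choose a type $i$ in it and a nonempty label $u$ of a cycle at $i$. The component is narrow if and only if all paths from $i$ inside it are labelled with prefixes of $u^\omega$, which is an inclusion of regular languages.

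Hence, we can determine the case, all depths and the processes $H_i$. The parameters are then given by Proposition 16, by (4) and (5) together with Proposition 18(d), and by Theorem 23. ∎

**Corollary 25.** *Let $\mathcal S$ be the PTS of a pPDA and let $\phi$ be an LTL formula.*

- *(a) The cost is either at most polynomial in $1/\delta$ or at least $2^{\Omega(1/\delta)}$.*
- *(b) If the expected time to termination is finite, then the cost is at most polynomial.*
- *(c) If the number of reachable stacks of height $n$ is polynomially bounded in $n$, as it is for one counter, then the cost is at most polynomial, and in case 3 the exponent is an integer.*

**Proof.** Part (a) is immediate. For (b), if a terminating path has a final prefix, then it has one by the time it terminates. So the number of present paths in the process of Proposition 9 has finite expectation. By Proposition 13, no critical component is reachable.

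For (c), a reachable wide component would produce exponentially many contexts. So the root is mild, all the $\theta_C$ in (4) vanish, and (4) and (5) give integers. ∎

**Example 26.** Consider the procedures of Example 7. For `split` with $p<\frac12$, we have $\|w\|=\Theta(p^{|w|})$ for all $w\in\{Y,Z\}^*$, so $2p^{\theta_C}=1$. For $p>\frac12$, both procedures terminate with probability $(1-p)/p$, and conditioning on termination exchanges $p$ and $1-p$. With $\bar p=\min(p,1-p)$, the costs are as follows.

| | $p\ne\frac12$ | $p=\frac12$ |
|---|---|---|
| `walk` | $\Theta(\log(1/\delta))$ | $\tilde\Theta(1/\delta)$ |
| `split` | $\tilde\Theta(\delta^{-\alpha})$ with $\alpha=1/\log(1/(2\bar p))$ | $2^{\Theta(1/\delta)}$ |

As $p$ ranges over the rationals, these exponents are dense in $(0,\infty)$. For $p=\frac12$, the expected running time of `walk` is infinite, so the converse of Corollary 25(b) fails.

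**Example 27.** Let `walk_0` and `split_0` return at once. For $k\ge1$, define

```
walk_k()  { while (flip(p)) { walk_k(); walk_{k-1}(); } }
split_k() { if (flip(p)) { split_k(); split_k(); split_{k-1}(); } }
```

The contexts of `walk_k` consist of up to $k$ blocks, each repeating one return address, separated by other return addresses. For $p<\frac12$, its cost is $\Theta(\log^k(1/\delta))$ by Proposition 16. For $p=\frac12$, equation (5) reads $\alpha_k=1+2\alpha_{k-1}$, so its cost is $\tilde\Theta(\delta^{-(2^k-1)})$.

For $p=\frac12$, `split_k` has a chain of $k$ wide critical components, so its cost is $2^{\Theta(\delta^{-2^{k-1}})}$. Hence, all values of $k$ in Theorem 24 occur.

The cost refers to the best search. Simple strategies can be far from it.

**Example 28.** Let a program flip a fair coin and then call either `walk` with $p=\frac12$ or `split` with $p=\frac14$. By (4), its cost is $\tilde\Theta(1/\delta)$.

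The procedure `walk` reaches recursion depth $h$ with probability $1/h$. So a search with progress at least $1-\delta$ must reach depth $h=\lfloor1/(3\delta)\rfloor$ in `walk`. Every path to that state has at least $h$ transitions and probability at most $2^{-h}$. On the other hand, `split` has $2^n$ states that are reached by paths with at most $cn$ transitions and probability at least $2^{-cn}$.

Hence, breadth-first search needs $2^{\Omega(1/\delta)}$ transitions. The same holds for a search that visits states in decreasing order of the probability of their most probable path.

## 7 Conclusion

The notions of search, extension and progress are due to Zhang and Van Breugel [17], and we have used them in the form given by Cormie-Bowins and Van Breugel [5]. Search strategies that take probabilities into account were implemented in [16].

For finite systems, small subsystems that retain most of the probability have been studied as cores, by Křetínský and Meggendorfer [11] and Ahmadi et al. [2], and as witnessing subsystems, by Funke, Jantsch and Baier [10]. That work concerns algorithms for finding them and the hardness of minimizing them. For infinite systems, Abdulla, Ben Henda and Mayr [1] give conditions under which finite exploration converges. Our theorem gives the optimal rate of convergence of the progress, measured in stored transitions, for pPDAs.

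The closest earlier result known to us is the trichotomy of Brázdil, Kiefer, Kučera and Hutařová Vařeková [4]: conditioned on termination, the running time of a pPDA is bounded, has an exponential tail, or has a tail lying between two inverse polynomials. Brázdil, Esparza and Kiefer [3] study the stack height. Bounds on time or height yield upper bounds on the cost, by exploring everything up to a cutoff. Example 28 shows that such bounds can be exponentially too large, and Example 26 shows that the number of coin flips does not even determine the case. The transformation in Proposition 9 comes from [4], and the dyadic scales from [9]. What we add is the solution of the covering problem, with lower bounds against arbitrary sets of stacks.

Our bounds are asymptotic for a fixed automaton and formula, and we have not estimated their constants. They concern explicit searches and do not limit symbolic methods that have access to the rules of the automaton [6, 7]. We have also not determined the power of the logarithm in the polynomial case. Finally, although $\alpha$ can be approximated, we do not know whether its equality with a given rational number is decidable.
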